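\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\cl}{\operatorname{cl}}

\title{Lower bounds on the number of clauses\\ in reified unit resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reified counterpart of a \textsc{cnf} formula $\sigma$ is a formula on which unit resolution never produces the empty clause, yet reports what unit resolution does on $\sigma$ under any partial assignment. The standard constructions spend at least $k$ clauses on each clause with $k$ literals. We ask whether this factor is necessary when new variables and long clauses are freely available.

For $m\le n\le km$, we prove that some formulae with $n$ variables, $m$ clauses and width at most $k$ require $\Omega(n+m\min(k,\sqrt n)/\log^{18}n)$ clauses. This is optimal up to logarithmic factors. If only the empty clause has to be reported, some formulae with $N$ variables and clauses still require $\Omega(kN/\log^{15}N)$ clauses, provided that $\log^2N\le k\le N^{1/14}$. The latter bound also applies to the simulation of one failed literal test.
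\end{abstract}

\section{Introduction}

\subsection{Unit resolution and its reification}

When all the literals of a clause but one are false, unit resolution makes the last one true. When all of them are false, it produces the empty clause and stops. Bailleux \cite{B10} showed that this process can be watched from inside another formula, on which the empty clause never appears.

Let $\sigma$ be a \textsc{cnf} formula, and let $\psi$ be a \textsc{cnf} formula that may contain new variables. We call $\psi$ a \emph{detector} for $\sigma$ if there is a literal $s$ on a new variable such that, under every partial assignment of the variables of $\sigma$:
\begin{itemize}
\item unit resolution on $\psi$ does not produce the empty clause;
\item it makes $s$ true if and only if unit resolution on $\sigma$ produces the empty clause.
\end{itemize}
A detector is a \emph{reified counterpart} if it also has a separate new variable $[\ell]$ for each literal $\ell$, with the following property. Whenever unit resolution on $\sigma$ ends without the empty clause, unit resolution on $\psi$ makes $[\ell]$ true exactly when $\ell$ ends up true in $\sigma$.

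For example, the clause $(a\vee b\vee c)$ can act in three directions. Its usual counterpart has one clause for each:
\[
[\overline b]\wedge[\overline c]\to[a],\qquad
[\overline a]\wedge[\overline c]\to[b],\qquad
[\overline a]\wedge[\overline b]\to[c].
\]
One adds $[\overline a]\wedge[\overline b]\wedge[\overline c]\to s$ and the injection clauses $\ell\to[\ell]$. Suppose that $\sigma$ has $n$ variables, $m$ clauses and \emph{width} $k$, meaning at most $k$ literals per clause. Then this \emph{dual rail} construction has $O(n+km)$ clauses.

\subsection{The failed literal rule}

A literal $w$ fails if unit resolution produces the empty clause once $w$ is assumed. The failed literal rule then makes $w$ false. In the formula
\[
(\overline w\vee a\vee b)\wedge(\overline w\vee\overline a\vee c),
\]
the literal $w$ fails as soon as $b$ and $c$ are false, although no clause is then unit. A detector for $\sigma\wedge(w)$, together with the clause $s\to\overline w$, lets unit resolution make this inference. This is the application given in \cite{B10}.

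\subsection{Contribution}

The conclusion of \cite{B10} compares two ways for unit resolution to give an answer: producing the empty clause, and fixing a variable. They are compared by their numbers of clauses. Does a simulation really have to pay for each direction in which a clause can act? Our two main results say that it does, over a range of widths. Neither restricts the width of $\psi$ or its number of variables.

\begin{theorem}\label{full}
Let $m\le n\le km$, with $n$ sufficiently large. There is a formula with at most $n$ variables, at most $m$ clauses, width $k$ and only positive literals, all of whose reified counterparts have
\[
\Omega\bigl(n+m\min(k,\sqrt n)/\log^{18}n\bigr)
\]
clauses.
\end{theorem}

\begin{theorem}\label{det}
Let $\log^2N\le k\le N^{1/14}$, with $N$ sufficiently large. There is a formula with at most $N$ variables, at most $N$ clauses and width $k$, all of whose detectors have $\Omega(kN/\log^{15}N)$ clauses.
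\end{theorem}

Up to logarithmic factors, the dual rail construction is therefore optimal in Theorem~\ref{full} for $k\le\sqrt n$, and in the whole range of Theorem~\ref{det}. As a complement, Section~\ref{upper} verifies that Theorem~\ref{full} is also tight for $k>\sqrt n$.

\begin{corollary}
For $k$ and $N$ as in Theorem~\ref{det}, there are a formula with at most $N+1$ variables, at most $N$ clauses and width $k+1$, and a literal $w$, with the following property. Simulating the failed literal test on $w$ by unit resolution, under all partial assignments of the other variables, takes $\Omega(kN/\log^{15}N)$ clauses.
\end{corollary}

\begin{proof}
Add a new literal $\overline w$ to every clause of the formula $\sigma$ of Theorem~\ref{det}. The result is satisfiable under every assignment of the other variables, so a simulation must not produce the empty clause. It must make $\overline w$ true exactly when unit resolution refutes $\sigma$. It is thus a detector for $\sigma$.
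\end{proof}

The step-indexed construction of \cite{B10} has $O(n^2+nkm)$ clauses, and is developed further in \cite{B11,B12}. The dual rail construction, which needs no step indices, appears for width three in Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW}. See \cite{S23} for its general form. We know of no earlier lower bound for either task that is superlinear in $n+m$.

The connection with monotone circuits in \cite{BKNW} does not directly give such a bound. It relates circuit size to the total length of a formula, and in that measure reification has only linear cost. Here a conjunction of any length costs a single clause.

Our proofs borrow three ideas. The reduction to rules in Section~\ref{hard} is the polarity argument of \cite{BKNW}. Looking for the first place where many causes of one output meet comes from the lower bounds for Boolean sums \cite{N69,M79}. Declaring a fact true once it has many causes resembles the closure step of Razborov's approximation method \cite{R85}.

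The main argument shows that a small simulation cannot tell a typical propagation step from a suitable combination of other steps. The difficulty is to perform these other steps together without falsifying a clause of $\sigma$.

\section{The hard formulae}\label{hard}

In Sections~\ref{hard} and~\ref{imit}, fix positive integers $m\le n$, $c$, $\kappa$ and $L$, with $c$ dividing $n$. Put $d=m\kappa/c$ and assume
\begin{equation}\label{par}
L\ge100\log_2n,\qquad \kappa\ge L,\qquad d\ge4L^3,\qquad c\ge20\kappa^2L^6.
\end{equation}
We will use the following tail bound. Let $Y_1,Y_2,\ldots$ take values in $[0,1]$, and let their expectations, conditional on the past, be bounded by constants whose sum is at most $\mu$. Then
\begin{equation}\label{tail}
\Pr\Bigl[\sum_t Y_t\ge y\Bigr]\le e^{2\mu-y}.
\end{equation}
This follows from Markov's inequality and from $e^z\le1+2z$ on $[0,1]$.

\subsection{Points, lines and classes}

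Take $n$ \emph{points}, divided into $c$ \emph{classes} of equal size. A \emph{line} is a set of points with at most one point in each class. An \emph{incidence} is a pair $(C,j)$, where $j$ is a point of the line $C$. It belongs to the class of $j$.

\begin{lemma}\label{geom}
There is a family of $m$ lines with the following properties.
\begin{itemize}
\item[(G1)] Each line has at most $2\kappa$ points, each point is on at most $2\kappa$ lines, and each class has at least $d/2$ incidences.
\item[(G2)] Two lines meet at most $L$ common classes. For a class $K$ and a point $j\notin K$, at most $L$ lines contain $j$ and meet $K$.
\item[(G3)] For any set $X$ of lines and any set $Y$ of at most $c/\kappa$ classes, the number $e(X,Y)$ of incidences between them is at most $L(|X|+|Y|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let each line meet each class independently with probability $\kappa/c$, at a uniformly chosen point. By Chernoff's bounds, each requirement in (G1) fails with probability at most $e^{-L/8}$. Each count in (G2) has mean at most $\kappa^2/c\le1$, so it exceeds $L$ with probability at most $e^{2-L}$.

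In (G3) the mean is at most $|X|$. A pair with $|X|+|Y|=t$ therefore fails with probability at most $e^{-(L-2)t}$, and there are at most $(2n)^t$ such pairs. Since $e^{-L}\le n^{-100}$, all these probabilities add up to less than $1$.
\end{proof}

Fix such a family, number the classes from $1$ to $c$, and define
\begin{align*}
\sigma_1&=\bigwedge_C\Bigl(y_C\vee\bigvee_{j\in C}x_j\Bigr),\\
\sigma_2&=\sigma_1\wedge(v_0)\wedge(\overline{v_c})\wedge
\bigwedge_{K=1}^{c}\ \bigwedge_{j\in K}(\overline{v_{K-1}}\vee\overline{x_j}\vee v_K).
\end{align*}
We write partial assignments as sets of true literals. For an incidence $\tau=(C,j)$ and a set $\Phi$ of incidences, put
\[
\rho_\tau=\{\overline{y_C}\}\cup\{\overline{x_i}:i\in C,\ i\ne j\},
\qquad \rho_\Phi=\bigcup_{\tau\in\Phi}\rho_\tau.
\]
Two incidences $(C,j)$ and $(C',j')$ \emph{clash} if $j\ne j'$ and at least one of $j\in C'$, $j'\in C$ holds. We need three properties of the formulae.
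\begin{itemize}
\item[(F1)] Under $\rho_{(C,j)}$, unit resolution on $\sigma_1$ makes $x_j$ true without producing the empty clause.
\item[(F2)] If $\Phi$ has an incidence in every class, unit resolution on $\sigma_2$ produces the empty clause under $\rho_\Phi$.
\item[(F3)] If $\Phi$ is clash-free and has no incidence in the class $K$, then $\rho_\Phi$ extends to a model of $\sigma_2$ in which $x_j$ is false for all $j\in K$.
\end{itemize}
The first two are immediate. For (F3), make $x_j$ true exactly for the points of the incidences in $\Phi$. Make $y_C$ false exactly for their lines, and $v_i$ true exactly for $i<K$.

\subsection{From clauses to rules}

Let $\psi$ be a detector for $\sigma_1$ or $\sigma_2$, and suppose that its number of clauses satisfies
\begin{equation}\label{small}
M\le\frac{m\kappa}{400L^{15}}.
\end{equation}
Let $\rho^*$ make all the $x_j$ and $y_C$ false, and let $I^*$ be the result of unit resolution on $\psi$ under $\rho^*$. This is a consistent assignment.

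Suppose that a clause of $\psi$ fixes a literal under some $\rho\subseteq\rho^*$. Then that literal is true in $I^*$, and the other literals of the clause are false in $I^*$. Hence the clause acts in only one direction on all such $\rho$. We read it as a \emph{rule}, with a set of premises and a head, and we discard the clauses that never act. No head is a literal on a variable of $\sigma_1$ or $\sigma_2$, respectively: adding its negation to $\rho$ would make $\psi$ produce the empty clause.

If a head $F$ has rules $B_1\to F,\ldots,B_t\to F$, replace them with the rules $B_i\to F_i$ and $F_{i-1}\to F_i$, where $F_t=F$ and the other $F_i$ are new. There are now at most $2M$ rules, and at most two for each head. We call the literals and the new symbols \emph{facts}, and write $\cl(A)$ for the closure of a set $A$ of facts under the rules. For $\rho\subseteq\rho^*$, unit resolution makes a literal of $\psi$ true exactly when it belongs to $\cl(\rho)$.

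\section{Imitating a propagation step}\label{imit}

Put
\[
h=2L^3,\qquad T=2\kappa L^2,\qquad T'=10L^4T.
\]
By \eqref{par}, $T'\le c/\kappa$.

\subsection{Clusters and demands}

A \emph{cluster of size $p$} consists of $p$ classes and $L^3$ incidences in each of them, called its \emph{options}, such that the line of an option meets none of the other $p-1$ classes. In particular, the options have distinct lines. Deleting classes from a cluster leaves a cluster.

A cluster is \emph{large} if its size is $T$. For a class $K$, a cluster of size $p$ is a \emph{$K$-demand} if $1\le p\le T$, all its lines miss $K$, and every line that misses $K$ meets at most $p/L^2$ of its classes.

\begin{lemma}\label{extract}
Let $Y$ be a set of at most $T'$ classes, with $h$ given incidences in each. These incidences contain a cluster of size at least $|Y|/(10L^4)$.
\end{lemma}

\begin{proof}
Let $X$ be the set of lines that meet more than $2L$ classes of $Y$. By (G3), $2L|X|\le e(X,Y)\le L(|X|+|Y|)$, so $e(X,Y)\le2L|Y|$. At least half of the classes in $Y$ therefore meet at most $4L$ lines of $X$. In each of these classes, keep $L^3$ of the given incidences whose lines are outside $X$.

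Draw an arc from one of these classes to another if a kept line of the first meets the second. Out-degrees are at most $2L^4$, so the underlying graph has average degree at most $4L^4$. By Tur\'an's theorem it has an independent set of size at least $|Y|/(2(4L^4+1))$. This set gives the cluster.
\end{proof}

\begin{lemma}\label{weights}
Let $K_1,\ldots,K_r$ be distinct classes, $r\le T'$, with $h$ given incidences in each. Give $K_i$ the weight $1/p$, where $p$ is the largest size of a $K_i$-demand made of given incidences of $K_1,\ldots,K_{i-1}$. If there is no such demand, give it the weight $1$. Then the total weight is at most $20L^9$.
\end{lemma}

\begin{proof}
Let $x$ be an integer with $L^3\le x\le2\kappa$. We claim that at most $10L^6x$ classes have weight greater than $1/x$. Otherwise Lemma~\ref{extract} gives a cluster on more than $L^2x$ of these classes.

Suppose first that some line $C$ meets $x+1$ classes of this cluster, and let $K$ be the last of them. The other $x$ classes form a $K$-demand. Indeed, their lines miss $K$ by the definition of a cluster. A line that misses $K$ differs from $C$, so by (G2) it meets at most $L\le x/L^2$ of them.

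Suppose instead that every line meets at most $x$ classes of the cluster. Then its first $L^2x\le T$ classes form a demand for the next one. In both cases some class of the cluster has weight at most $1/x$, a contradiction.

For $i>10L^9$, apply the claim with $x=\lceil i/(10L^6)\rceil-1$. It shows that the $i$-th largest weight is at most $20L^6/i$. The total is thus at most $10L^9+20L^6\ln T'\le20L^9$.
\end{proof}

\subsection{Choosing options without clashes}

We say that a set of incidences \emph{spoils} the options that clash with one of its members.

\begin{lemma}\label{choose}
Consider $K$-demands of sizes $p_1,\ldots,p_q$ with $\sum_t1/p_t\le L^{-3}$, and at most $n^2$ large clusters. One can choose an option from each demand so that the chosen set is clash-free, has at most $\kappa$ members, and spoils at most a fraction $1/L$ of each large cluster.
\end{lemma}

\begin{proof}
We have $q\le T/L^3\le\kappa$. Let $E$ be a $K$-demand or a large cluster, of size $p'$. We need two estimates.

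First, an incidence $(C,j)$ whose line misses $K$ spoils at most a fraction $2/L^2$ of $E$. The line $C$ meets at most $p'/L^2$ classes of $E$, which bounds the options whose point is on $C$. In each class, by (G2), at most $L$ of the $L^3$ options have a line through $j$ and a point other than $j$.

Second, a uniformly chosen option of a cluster of size $p\le p'$ spoils on average at most a fraction $4L/p$ of $E$. In a clashing pair, the line of one option meets the class of the other. By (G3), the number of clashing pairs is at most
\[
L^3\cdot L(L^3p+p')+L^3\cdot L(L^3p'+p)\le4L^7p',
\]
out of $L^6pp'$ pairs.

Now order the demands by increasing size. At step $t$, if at least half of the options of the $t$-th demand are unspoiled by earlier choices, choose one of those uniformly. Otherwise stop.

Fix a demand or a large cluster $E$. Consider the steps before $E$ is treated, or all steps if $E$ is one of the large clusters. Let $Y_t$ be $L^2/2$ times the fraction of $E$ spoiled by the $t$-th choice, with $Y_t=0$ after a stop. Then $Y_t\in[0,1]$, and its conditional expectation is at most $4L^3/p_t$. These bounds add up to at most $4$.

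By \eqref{tail}, the spoiled fraction of $E$ reaches $1/L$ with probability at most $e^{8-L/2}$. With positive probability this happens for none of the at most $\kappa+n^2$ clusters. In that case the process does not stop, and its choices are as required.
\end{proof}

The next lemma will be used twice, once for points and once for incidences.

\begin{lemma}\label{isolate}
Let $D$ be a positive integer, and select each element of a finite set $V$ independently with probability $1/(2D)$. Let $A\subseteq V$ have at least $5DL$ elements. Suppose that each $v\in A$ has a set $N(v)\subseteq V\setminus\{v\}$ of size at most $D$, and that each element of $V$ is in at most $D$ of these sets. Then, except with probability $(3/4)^L\le n^{-40}$, some $v\in A$ is selected while no element of $N(v)$ is.
\end{lemma}

\begin{proof}
Reveal the choices in rounds. Call $v\in A$ fresh if it is unrevealed and no element of $N(v)$ is known to be selected. In one round, take $2D$ fresh elements and reveal them until a selected element $v$ is found. Then reveal the rest of $N(v)$, stopping at the first selected element.

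The round finds a suitable $v$ with probability at least $(1-1/e)/2>1/4$. It reveals at most $3D$ elements, of which at most two are selected. Hence at most $5D$ elements cease to be fresh, and $L$ rounds can be played.
\end{proof}

\begin{lemma}\label{complete}
Consider at most $n^2$ large clusters. Let $\Phi$ be clash-free, have no incidence in $K$, and spoil at most half of each cluster. Then $\Phi$ extends to a clash-free set that has no incidence in $K$ and contains an option of each cluster.
\end{lemma}

\begin{proof}
In each cluster, at least $T/2-1\ge10\kappa L$ classes other than $K$ contain an unspoiled option. Keep one such option $(C,j)$ in each of these classes. Their points are distinct, and so are their lines.

Apply Lemma~\ref{isolate} to the points, with $D=2\kappa$ and $N(j)=C\setminus\{j\}$. By a union bound, there is one set $Q$ of points such that every cluster has a kept option with $C\cap Q=\{j\}$. Two such options do not clash. Add them to $\Phi$.
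\end{proof}

\subsection{Histories}

We now connect clusters with the rules of $\psi$. A \emph{history} is a finite sequence of steps. At the start, each incidence $\tau$ \emph{knows} the literals of $\rho_\tau$, and no fact is \emph{granted}. A step is of one of two kinds.
\begin{itemize}
\item A fact is granted.
\item An incidence uses a rule whose head it does not yet know, and each of whose premises is granted or known to it. It then knows the head.
\end{itemize}

The first $h$ incidences of a class $K$ to use a rule are its \emph{early users} in $K$. The first $h$ incidences of $K$ to learn a head $F$ are its \emph{witnesses} in $K$. Once there are $h$ of them, $K$ is \emph{rich} for $F$. By (G2), a literal of $\rho^*$ is known to at most $L<h$ incidences of any class. So a fact known to $h$ incidences of $K$ is a head, and $K$ is rich for it.

For each $F$, list its first $T'$ rich classes in the order in which they become rich, and apply Lemma~\ref{weights} to their witnesses. Each listed class $K$ receives a weight $w(F,K)$ and, if this weight is less than $1$, a $K$-demand of size $1/w(F,K)$. We fix both at the moment when $K$ becomes rich. If the list reaches length $T'$, we also fix a large cluster of witnesses from the listed classes, using Lemma~\ref{extract}. There are at most $2M\le n^2$ such \emph{large clusters of the history}.

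Let $\tau$ be an incidence of $K$. At a given time, consider the facts $F$ for which $K$ is listed and which $\tau$ learned as an early user. The \emph{charge} of $\tau$ is the sum of the weights $w(F,K)$ over these facts. The \emph{demands of $\tau$} are the corresponding $K$-demands. Both can only grow with time.

Each rule has at most $h$ early users in each class. By Lemma~\ref{weights} and \eqref{small}, the total charge is at most $2M\cdot h\cdot20L^9\le m\kappa/(5L^3)$. Consequently, in any history,
\begin{equation}\label{few}
\text{at most $m\kappa/5$ incidences ever have charge greater than $L^{-3}$.}
\end{equation}

\begin{lemma}\label{imitate}
Fix a time in a history, and an incidence $\tau$ of a class $K$ whose charge at that time is at most $L^{-3}$. Let $\Phi$ contain an option of each current demand of $\tau$ and of each large cluster of the history. Suppose that $\cl(\rho_\Phi)$ contains all facts granted so far. Then $\cl(\rho_\Phi)$ contains every fact that $\tau$ currently knows and for which $K$ is currently rich.
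\end{lemma}

\begin{proof}
Every fact currently known to a member of $\Phi$ belongs to $\cl(\rho_\Phi)$, since the granted facts do. Let $F$ be a fact as in the statement, learned by $\tau$ through a rule $R$. We use induction on the time at which it was learned.

Suppose that $\tau$ was an early user of $R$. If $K$ is listed for $F$, then $\tau$ has a demand made of witnesses of $F$. If not, $F$ already has a large cluster. In both cases some member of $\Phi$ knows $F$.

Otherwise, $h$ incidences of $K$ used $R$ before $\tau$ did. Consider a premise of $R$ that was not granted when $\tau$ used $R$. It was known to all those $h$ incidences, so $K$ is rich for it. It was also known to $\tau$ before $F$, so it is in $\cl(\rho_\Phi)$ by induction. Thus all premises of $R$ are in $\cl(\rho_\Phi)$, and so is $F$.
\end{proof}

\section{The lower bounds}

\subsection{Reporting the fixed variables}

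\begin{proof}[Proof of Theorem~\ref{full}]
Assume \eqref{par} with $c=n$, so that every class is a single point. Suppose that $\psi$ is a reified counterpart of $\sigma_1$ satisfying \eqref{small}. Take a history with no grants, in which every incidence uses rules for as long as it can.

By (F1), every incidence at the point $j$ learns $[x_j]$. Since $d/2\ge h$, the class $\{j\}$ is rich for $[x_j]$. There are at least $m\kappa/2$ incidences, so by \eqref{few} some $\tau=(C,i)$ has final charge at most $L^{-3}$.

Lemmas~\ref{choose} and~\ref{complete} give a clash-free set $\Phi$, with no incidence at $i$, that contains an option of each demand of $\tau$ and of each large cluster of the history. By Lemma~\ref{imitate}, unit resolution on $\psi$ makes $[x_i]$ true under $\rho_\Phi$. But by (F3), $\rho_\Phi$ extends to a model of $\sigma_1$ in which $x_i$ is false. Unit resolution on $\sigma_1$ therefore neither produces the empty clause nor makes $x_i$ true. This contradiction shows that $M>m\kappa/(400L^{15})$.

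Now let $n,m,k$ be as in the theorem. Take any formula with at most $m$ positive clauses of width $k$ in which all $n$ variables occur, and make all variables true. A counterpart must then fix $n$ variables, each through a different clause. This proves the theorem when $m\min(k,\sqrt n)\le n\log^{18}n$.

In the remaining case, use $n'=\lfloor n/2\rfloor$ points, $\lfloor m/2\rfloor$ lines, and
\[
L=\lceil100\log_2n\rceil,\qquad
\kappa=\Bigl\lfloor\min\Bigl(\frac{k-1}2,\ \frac{\sqrt{n'/20}}{L^3}\Bigr)\Bigr\rfloor.
\]
Then $\kappa=\Omega(\min(k,\sqrt n)/\log^3n)$ and $\kappa\ge d=\Omega(\log^{15}n)$, so \eqref{par} holds for large $n$. The formula $\sigma_1$ has at most $n$ variables and width $2\kappa+1\le k$, and the bound follows.
\end{proof}

\subsection{Reporting only the empty clause}

A detector for $\sigma_2$ need not react to a single incidence, so the preceding argument does not apply directly. Instead we grant, one after another, the facts that many incidences can derive. We show that $s$ is eventually granted, and that all the granted facts can be obtained while one class stays empty.

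\begin{proof}[Proof of Theorem~\ref{det}]
Put
\[
\kappa=\Bigl\lfloor\frac{k-1}2\Bigr\rfloor,\qquad L=\lceil100\log_2N\rceil,\qquad
c=20\kappa^2L^6,\qquad m=n=c\Bigl\lfloor\frac N{4c}\Bigr\rfloor.
\]
For large $N$, \eqref{par} holds, $m\ge N/5$, and $\sigma_2$ has at most $N$ variables, at most $N$ clauses and width $k$. It suffices to show that no detector $\psi$ for $\sigma_2$ satisfies \eqref{small}. Suppose that one does, and put $D=40\kappa^3L^3c$.

\medskip\noindent\emph{The history.}
An incidence is \emph{alive} as long as its charge is at most $L^{-3}$ and it is a witness for fewer than $c$ facts. Afterwards it is \emph{dead}. A class is \emph{abandoned} once at least $d/4$ of its incidences are dead. An incidence is \emph{usable} if it is alive or its class is abandoned. Let $\Gamma$ be the current set of granted facts, and repeat the following.
\begin{enumerate}
\item If some alive incidence can use a rule, let it use one.
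\item Otherwise, if some $F\notin\Gamma$ belongs to $\cl(\Gamma\cup\rho_\tau)$ for at least $10DL$ usable incidences $\tau$, grant $F$. Call these incidences its \emph{supporters}.
\item Otherwise, stop.
\end{enumerate}
The process is finite. An incidence becomes a witness only through its own steps, so it is a witness for at most $c$ facts.

There are at most $2Mhc$ pairs consisting of a fact and one of its witnesses. Hence at most $2Mh\le m\kappa/100$ incidences are witnesses for $c$ facts. Together with \eqref{few}, this shows that fewer than $m\kappa/4=cd/4$ incidences die. So some class $K$ is never abandoned. We fix it.

\medskip\noindent\emph{The fact $s$ is granted.}
Consider the end of the history, and write $Z_\tau=\cl(\Gamma\cup\rho_\tau)$. Every class has at least $d/4$ usable incidences. Choose one in each class, uniformly and independently, and let $Z$ be the union of their sets $Z_\tau$. For each $F\notin\Gamma$, the expected number of chosen $\tau$ with $F\in Z_\tau$ is at most
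\[
\theta=40DL/d=O(\kappa^6L^{16}/N).
\]

Consider a rule whose premises all lie in $Z$ but whose head does not. It has a premise outside $\Gamma$; let $F_0$ be the first one. Some chosen $\tau$ has $F_0\in Z_\tau$. Since $Z_\tau$ is closed, it misses some premise; let $F_1$ be the first one. Then $F_1\notin\Gamma$, and $F_1\in Z_{\tau'}$ for a chosen $\tau'$ of another class.

The fact $F_1$ is determined by the rule and $\tau$. By independence, a given rule behaves in this way with probability at most $\theta^2$. Since $\kappa\le N^{1/14}$,
\[
\theta+2M\theta^2=O(\kappa^{13}L^{32}/N)<1.
\]
If $s\notin\Gamma$, there is therefore a choice for which $Z$ is closed and does not contain $s$. But $Z$ contains $\rho_\tau$ for one incidence of each class, so this contradicts (F2). Hence $s\in\Gamma$.

\medskip\noindent\emph{Replacing the incidences of $K$.}
For $\tau$ outside $K$, put $\Phi_\tau=\{\tau\}$. For $\tau$ in $K$, let $\Phi_\tau$ be given by Lemma~\ref{choose}, applied to all the large clusters of the history and to the demands of $\tau$ at the last time it was alive. Every $\Phi_\tau$ is clash-free, has no incidence in $K$, has at most $\kappa$ members, and spoils at most a fraction $1/L$ of each large cluster. For singletons, the last property follows from the first estimate in the proof of Lemma~\ref{choose}, which holds for every line when the cluster is large.

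An incidence is a witness for at most $c$ facts. Each fact is the head of at most two rules, so it gives a demand to at most $2h$ incidences of $K$. An incidence thus belongs to at most $1+2hc\le5L^3c$ of the sets $\Phi_\tau$. By (G1) it clashes with at most $8\kappa^2$ incidences, so it is spoiled by at most $40\kappa^2L^3c=D/\kappa$ of these sets.

Call $\tau$ and $\tau'$ neighbours if a member of $\Phi_\tau$ clashes with a member of $\Phi_{\tau'}$. Every incidence has at most $D$ neighbours. Select each incidence independently with probability $1/(2D)$, and \emph{retain} those that are selected and have no selected neighbour. The union $\Phi$ of their sets $\Phi_\tau$ is clash-free and has no incidence in $K$.

For each granted fact $F$, fix a set $A_F$ of $5DL$ supporters, either all inside $K$ or all outside $K$. By Lemma~\ref{isolate}, $A_F$ contains a retained incidence except with probability $n^{-40}$.

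For a large cluster, let $Y_\tau$ be $L$ times the fraction spoiled by $\Phi_\tau$ if $\tau$ is selected, and $0$ otherwise. These variables are independent and lie in $[0,1]$. Their expectations add up to at most $L(D/\kappa)/(2D)\le1$. By \eqref{tail}, $\Phi$ spoils at most half of the cluster, except with probability $e^{2-L/2}$.

There are at most $n^2$ granted facts and at most $n^2$ large clusters, so some outcome meets all these requirements. Fix it, and extend $\Phi$ by Lemma~\ref{complete} to a set $\Phi'$.

\medskip\noindent\emph{Every granted fact is in $\cl(\rho_{\Phi'})$.}
We use induction on the order of the grants. Consider the moment just before $F$ is granted, and a retained $\tau\in A_F$.

If $\tau$ is outside $K$, then $\tau\in\Phi'$. The fact $F$ follows from $\rho_\tau$ and the earlier grants, so it is in $\cl(\rho_{\Phi'})$.

If $\tau$ is in $K$, then all members of $A_F$ are alive at that moment, because $K$ is never abandoned. None of them can use a rule, so they all know $F$. In particular $K$ is rich for $F$. The set $\Phi'$ contains $\Phi_\tau$ and an option of each large cluster, so Lemma~\ref{imitate} gives $F\in\cl(\rho_{\Phi'})$.

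\medskip
Unit resolution on $\psi$ thus makes $s$ true under $\rho_{\Phi'}$. By (F3), this assignment extends to a model of $\sigma_2$, a contradiction.
\end{proof}

\section{Wider clauses}\label{upper}

To see that the term $\sqrt n$ in Theorem~\ref{full} cannot be improved, we combine three standard tools: Bloom filters \cite{Bl70}, random routing \cite{V82} and perfect hashing.

\begin{proposition}
Every formula with $n\ge2$ variables and $m$ clauses has a reified counterpart with $O((n+m\sqrt n)\log^{14}n)$ clauses.
\end{proposition}

\begin{proof}
All clauses will be rules whose head is a new variable, and whose premises are new variables or literals of $\sigma$. Making all new variables true satisfies them, so unit resolution only applies them forwards. We keep the rules $\ell\to[\ell]$ and, for each clause $C$, the rule $\bigwedge_{\ell\in C}[\overline\ell]\to s$.

Let $\lambda=\lceil\log_2(2n+1)\rceil$, and let $g=2^b$ be the largest power of two not exceeding $\sqrt n$. Split the clauses into groups of $g$, repeating some if necessary. Under a partial assignment $I$ that falsifies no clause, say that $C$ \emph{points to} $\ell$ if $\ell$ is its only non-false literal.

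For each group we build an acyclic set of $O(n\lambda^{14})$ rules which, from the variables $[\ell]$ with $\ell\in I$, marks exactly the literals pointed to by the group. A further rule derives $[\ell]$ from the mark of $\ell$. This suffices. Every step of unit resolution on $\sigma$ is reproduced until a clause is falsified. If none is, the final assignment contains every literal pointed to, so no other $[\ell]$ is derived, and neither is $s$.

\emph{Unit clauses.} Give the literals distinct names of $\lambda$ bits. For each position $i$ and bit $\beta$, derive a variable $u_{C,i}$ when all literals of $C$ whose $i$-th bit differs from $\beta$ are false. Derive $u_C$ from all the $u_{C,i}$. Then $u_C$ is derived exactly when $C$ points to a literal.

\emph{Registers.} Fix a family $\mathcal H$ of $\lambda^2$ maps from the literals to $\{1,\ldots,\lambda^2\}$, such that each set of at most $\lambda$ literals is mapped injectively by one of them. It exists because a random map fails on a given set with probability less than $1/2$, and there are at most $2^{\lambda^2}$ sets. Let $\varphi$ be a map from the literals to $\{0,1\}^{b+2}$. A \emph{feature} is a fibre of a map in $\mathcal H$ or of one coordinate of $\varphi$.

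A \emph{register} has a variable $\langle A,B\rangle$ for each pair of features. It \emph{covers} a set $X$ of literals if $\langle A,B\rangle$ is derived whenever $X\cap A\cap B\ne\emptyset$. It \emph{holds} $X$ if the converse is true as well.

To filter a register by a feature $Z$ into a target register, use the rules
\[
\langle H,Z\rangle\wedge\langle H,A\rangle\wedge\langle H,B\rangle\to z_{A,B,f},
\qquad \bigwedge_{f\in\mathcal H}z_{A,B,f}\to\langle A,B\rangle',
\]
for all features $A,B$, all $f\in\mathcal H$ and all fibres $H$ of $f$. There are $O(\lambda^{12})$ of them. If the source covers $X$, the target covers $X\cap Z$. If the source holds $X$ and $|X|\le\lambda$, the target holds $X\cap Z$, as one sees by taking $f$ injective on $X$. Two filters with the same target compute a union.

\emph{Routing.} Arrange the group as the leaves of a complete binary tree. For each node of height $t$ and each $w\in\{0,1\}^{t+2}$, create a register. Its intended set consists of the literals $\ell$ that are pointed to below the node and for which $\varphi(\ell)$ begins with $w$.

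At a leaf $C$, derive $\langle A,B\rangle$ from $u_C$ and the variables $[\overline\ell]$ for all $\ell\in C$, except those $\ell\in A\cap B$ for which $\varphi(\ell)$ begins with $w$. This register holds its intended set. At an inner node, filter the corresponding registers of the two children by the last bit of $w$. The whole network has $O(g\lambda^{13})$ rules.

Test a literal $\ell$ by reading $\langle A,A\rangle$ in the root register indexed by $\varphi(\ell)$, where $A$ is a feature containing $\ell$. If $\ell$ is pointed to, the test is positive. Otherwise it can be positive only if an intended set has more than $\lambda$ elements, or if a literal pointed to has the same image as $\ell$. For a uniformly random $\varphi$, this has probability at most
\[
4g(b+1)\,4^{-(\lambda+1)}+\tfrac14\le\tfrac12.
\]

The outcome depends only on $\varphi$, on $\ell$ and on what each clause points to. For the last two there are fewer than $2^{\lambda(g+1)}$ possibilities. Hence there is a list of $\lambda(g+1)$ maps $\varphi$ such that, whenever $\ell$ is not pointed to, one of their tests is negative. Mark $\ell$ by a single rule when all its tests are positive. The total for the group is $O(g^2\lambda^{14}+n)=O(n\lambda^{14})$.
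\end{proof}

\section{Concluding remarks}

The ability of a clause to act in several directions is a real source of succinctness, and it can be lost when the empty clause is forbidden. For formulae with at most $N$ variables and $N$ clauses, the worst-case number of clauses of a smallest reified counterpart is $N^{3/2}$, up to logarithmic factors.

The two ways of computing a yes/no answer considered in \cite{B10} are also polynomially separated. Some functions of at most $N$ variables are computed with $N$ clauses when the answer is the empty clause. They need $\Omega(N^{15/14}/\log^{15}N)$ clauses when the answer is the value of a variable and the empty clause must not appear.

Three questions remain open. For detectors of formulae with $N$ variables and clauses, we only locate the worst-case exponent between $15/14$ and $3/2$. Our hard formulae are obtained at random, and we have no explicit ones. Finally, we do not determine the cost of reification when the number of clauses greatly exceeds the number of variables.

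\end{document}
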